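# Sharp Condition-Number Thresholds for Coarse Correlated and Nash Equilibria under the $n$-Sided PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained general-sum games on $\mathbb R^d$ with a fixed number $n\ge2$ of players. Each objective is $L$-smooth in all variables and satisfies the Polyak–Łojasiewicz (PL) inequality with constant $\mu$ in the player's own block. We show that the query complexity of coarse correlated equilibria (CCE) has a sharp threshold at $L/\mu=1+\frac1{2(n-1)}$. Above it, a small constant accuracy requires $2^{\Omega(d)}$ randomized gradient queries and is PPAD-hard, even if best responses are bounded and every player has a dominant strategy. Below it, $O(\log(1/\varepsilon))$ queries suffice, with a constant that is very large but independent of $d$. For Nash equilibria the threshold is the smaller number $\sqrt{n/(n-1)}$. Thus, for two players and $\sqrt2<L/\mu<3/2$, Nash equilibria need exponentially many queries while CCE can be found at a linear rate. The critical values themselves are not treated.

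## 1 Introduction

A player can often find a best response by gradient descent even when its objective is not convex. Chao and Etesami [1] formalize this through the *$n$-sided PL condition*. Player $i$ controls the block $x_i\in\mathbb R^{d_i}$ of $x\in\mathbb R^d$ and minimizes an $L$-smooth function $f_i$ with

$$\|\nabla_if_i(x)\|^2\ge2\mu\big(f_i(x)-f_i^*(x_{-i})\big),\qquad f_i^*(x_{-i}):=\min_zf_i(z,x_{-i}).\tag{1}$$

They prove that random block coordinate descent converges linearly to a Nash equilibrium (NE) under one further hypothesis [1, Theorem 3.3]. Let $v=(\nabla_if_i)_i$, and let $V=\sum_i(f_i-f_i^*)$ be the gap that they write as $F-G_F$. The hypothesis is that, for some $\gamma<1$,

$$\langle\nabla V(x),v(x)\rangle\ge(1-\gamma)\|v(x)\|^2\quad\text{for all }x.\tag{2}$$

The rates of their adaptive algorithms rely on other conditions on $V$ or on the iterates.

When objectives are convex in the player's own block, such hypotheses can be avoided by settling for a CCE, which no-regret learning finds at any condition number. This suggests the following question.

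> *Under smoothness and the $n$-sided PL condition alone, for which values of $\kappa=L/\mu$ can an equilibrium be found at a dimension-free linear rate? Does it help to settle for a CCE?*

The answer involves two numbers,

$$\kappa_N=\sqrt{1+\frac1{n-1}}\quad<\quad\kappa_C=1+\frac1{2(n-1)}.$$

| Condition number | Queries for an $\varepsilon$-NE | Queries for an $\varepsilon$-CCE |
|---|---|---|
| $\kappa<\kappa_N$ | $O(\log\frac1\varepsilon)$, Theorem 3.1 | $O(\log\frac1\varepsilon)$ |
| $\kappa_N<\kappa<\kappa_C$ | $2^{\Omega(d)}$, Theorem 4.3 | $O(\log\frac1\varepsilon)$, Theorem 3.3 |
| $\kappa>\kappa_C$ | $2^{\Omega(d)}$ | $2^{\Omega(d)}$, Theorem 4.2 |

Here $n$ and $\kappa$ are fixed. The upper bounds measure $\varepsilon$ relative to the initial gap. The lower bounds hold at a sufficiently small constant accuracy and come with PPAD-hardness.

The main result is the last column. Its hard games can be made to satisfy (2) with any prescribed $\gamma>1$. Hence the hypothesis of [1] cannot be relaxed beyond $\gamma=1$, even if one changes the algorithm and asks only for a CCE. The matching upper bound shows that the location of the threshold is exact. It counts queries only, and it is not a practical method.

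### 1.1 Related Work

**PL conditions.** Linear convergence is known for PL minimization [2] and for two-sided PL min-max problems [3]. The standard stability estimate [4], used in [1], says that best-response sets move with Lipschitz constant $\kappa$. We improve it to $\sqrt{\kappa^2-1}$. Passing from such an estimate to an NE is the classical contraction argument for set-valued maps [5].

**Fixed points.** Embedding a long path in a vector field is due to Hirsch, Papadimitriou and Vavasis [6]. Babichenko [7] treated randomized queries. Rubinstein [8] used error-correcting codes to reach constant Euclidean accuracy for Lipschitz maps. A recent smooth version [9] has derivative bounds that grow with the dimension. We adapt the ideas of [6, 8] to obtain dimension-free second derivatives, and we turn the map into a game by the imitation device of [10].

**Correlated play.** In general nonconvex games, CCE are already hard for a single player [11]. Under (1) that obstruction is absent. Hardness is also known for correlated equilibria of polynomial support in multilinear games [12] and for stationary CCE of Markov games [13]; these are different solution concepts. Our upper bound ends with the duality argument of Hart and Schmeidler [14], made algorithmic in [15]. Its alternative between progress toward an NE and a CCE resembles the one found for bimatrix games in [16]. We know of no earlier condition-number threshold for CCE.

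## 2 $n$-sided PL Games

**Notations.** Norms are Euclidean, $m:=n-1$, and $x_{-i}$ is $x$ without block $i$. A function is $L$-smooth if its full gradient is $L$-Lipschitz. We put

$$V_i=f_i-f_i^*,\qquad\rho_i=\sqrt{2V_i/\mu},\qquad\rho=\sqrt{2V/\mu}.$$

The set of best responses of player $i$ to $y=x_{-i}$ is $K_i(y)$.

### 2.1 Definitions and Assumptions

**Assumption 2.1.** Every $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and satisfies (1), and every $K_i(y)$ is nonempty.

This assumption is in force throughout. We take $\kappa=L/\mu>1$, which loses nothing because $\mu$ can be decreased. Algorithms know $L$ and $\mu$. A *query* at $x$ returns all $f_i(x)$ and $\nabla f_i(x)$.

**Definition 2.2.** A finitely supported distribution $\pi$ on $\mathbb R^d$ is an *$\varepsilon$-CCE* if

$$\mathbb E_{x\sim\pi}\big[f_i(x)-f_i(z,x_{-i})\big]\le\varepsilon\quad\text{for all }i\text{ and all }z\in\mathbb R^{d_i}.$$

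A point is an *$\varepsilon$-NE* if its point mass is an $\varepsilon$-CCE. A strategy is *dominant* for player $i$ if it belongs to $K_i(y)$ for every $y$.

Both thresholds come from the next lemma. Proofs are collected in the Appendix.

**Lemma 2.3.** *Let $p\in K_i(y)$ and $y'=y+\Delta$.*

*(a) $\rho_i(p,y')\le\sqrt{\kappa^2-1}\,\|\Delta\|$.*

*(b) $f_i^*$ is $\kappa L$-smooth, and $\nabla f_i^*(y)=\nabla_{-i}f_i(p,y)$.*

*(c) $\rho_i(p,y')^2\le(\kappa-1)\Big(\|\Delta\|^2-\frac2L\big[f_i^*(y')-f_i^*(y)-\langle\nabla f_i^*(y),\Delta\rangle\big]\Big)$.*

The quantity $\rho_i$ bounds the distance to $K_i$. So best responses move at rate at most $\sqrt{\kappa^2-1}$. If a dominant strategy $z$ exists, then $f_i^*=f_i(z,\cdot)$ is $L$-smooth, and (c) lowers the rate to $\sqrt{2(\kappa-1)}$. These two rates equal $1/\sqrt m$ at $\kappa_N$ and $\kappa_C$, respectively.

## 3 Algorithms and Convergence Analysis

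For $0<\zeta\le\frac12$, let $\mathsf{GD}_\zeta(p,y)$ be the result of $\lceil2\kappa\zeta^{-1}\log(1/\zeta)\rceil$ gradient steps on $f_i(\cdot,y)$, started at $p$ with step size $\zeta/L$. This is the inner loop of the best-response subroutine of [1].

### 3.1 Nash equilibria below $\kappa_N$

> **Theorem 3.1.** *Suppose $\lambda:=\sqrt{m(\kappa^2-1)}<1$, and let $\zeta=(1-\lambda)/6$. The simultaneous update $x_i^+=\mathsf{GD}_\zeta(x_i,x_{-i})$ satisfies*
> $$\rho(x^+)\le\tfrac{1+\lambda}2\,\rho(x).$$
> *Its iterates converge to an NE along a path of length at most $4\rho(x^0)/(1-\lambda)$.*

### 3.2 Coarse correlated equilibria below $\kappa_C$

Assume now that $\kappa<\kappa_C$, so in particular $\kappa<3/2$.

The idea is as follows. A deviation $z_i$ has excess loss $R_i=f_i(z_i,\cdot)-f_i^*\ge0$. Let player $i$ respond to the *belief* $y$ that solves $y+\nabla R_i(y)/(4L)=x_{-i}$. These shifted responses form a contraction, and at a fixed point no player prefers $z_i$. The algorithm does not know the $R_i$. It therefore builds one finite set of profiles that works for all of them, and obtains a CCE on that set by duality.

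The first ingredient follows a best response while the belief moves.

**Lemma 3.2.** *For $B\ge1$ and $0<\zeta\le\frac12$, there are $\zeta_0\in(0,\zeta]$ and a procedure $\mathsf{Track}$ with the following property. Given $p,y,\Delta$ with $\rho_i(p,y)\le\zeta_0$ and $\|\Delta\|\le B$, it returns $p'$ with $\rho_i(p',y+\Delta)\le\zeta_0$ and*

$$\|p'-p\|^2\le(\kappa-1)\Big(\|\Delta\|^2-\tfrac1L\big\langle\nabla f_i^*(y+\Delta)-\nabla f_i^*(y),\Delta\big\rangle\Big)+\zeta^2 .$$

*Both $\zeta_0$ and the number of queries depend only on $\kappa,B,\zeta$.*

The constants $B,\eta,\zeta,M$ below depend only on $n$ and $\kappa$. They are fixed in Appendix B.4.

**States and moves.** A *state* is a profile $x$ together with beliefs $y=(y^1,\dots,y^n)$, where $y^i\in\mathbb R^{d-d_i}$ and $\rho_i(x_i,y^i)\le\zeta_0$. Its *error* is $e=(e_1,\dots,e_n)$, with $e_i=x_{-i}-y^i$.

When $\rho(x^0)\le1$, the *initial state* has $y^i=x^0_{-i}$ and $x_i=\mathsf{GD}_{\zeta_0}(x_i^0,x^0_{-i})$. A *move* with displacement $\Delta=(\Delta_i)_i$, $\|\Delta\|\le B$, replaces each $y^i$ by $y^i+\Delta_i$ and each $x_i$ by $x_i'=\mathsf{Track}(x_i,y^i,\Delta_i)$.

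**Scripts.** A *script* is a sequence of at most $M$ moves. Each move starts from the initial state or from a state reached earlier in the script. Let $E_i$ be the span of the errors $e_i$ of all those states, and let $E=E_1\times\dots\times E_n$. The displacement must belong to a fixed smallest $\eta/4$-net of $\{\Delta\in E:\|\Delta\|\le B\}$. Since $\dim E\le n(M+1)$, the number of scripts is bounded independently of $d$.

**Admissible functions.** A function $R_i:\mathbb R^{d-d_i}\to[0,\infty)$ is *admissible* if it is $\frac52L$-smooth and, with $\Gamma_i=\nabla R_i/(4L)$, every move of every script satisfies

$$\|x_i'-x_i\|^2\le2(\kappa-1)\Big(\|\Delta_i\|^2+2\big\langle\Gamma_i(y^i+\Delta_i)-\Gamma_i(y^i),\Delta_i\big\rangle\Big)+\zeta^2.\tag{3}$$

These functions form a convex set that is determined by the answers to the queries.

**Subgames.** Every proper subset $S$ of the players has a contracting subgame, because

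$$\lambda_0^2:=(m-1)(\kappa^2-1)\le\frac{(m-1)(4m+1)}{4m^2}<1.$$

Put $\hat V_i=\|\nabla_if_i\|^2/(2\mu)$, an observable upper bound on $V_i$. Let $\mathsf{Fix}(x,S)$ freeze the players outside $S$ and run the update of Theorem 3.1, with $\lambda_0$ in place of $\lambda$, until $\hat V_i\le\varepsilon$ for all $i\in S$.

**Algorithm 1** (input $x^0$ and $\varepsilon$; all rescalings are undone on output).

1. If $\|v(x^0)\|^2\le2\mu\varepsilon$, return $x^0$.
2. With $r=\|v(x^0)\|/\mu$, replace $f_i,x^0,\varepsilon$ by $r^{-2}f_i(r\,\cdot),\ x^0/r,\ \varepsilon/r^2$. Now $\|v(x^0)\|=\mu$ and $\rho(x^0)\le1$. Run all scripts.
3. If the profile $x$ of some state has $\|v(x)\|\le\mu/2$, set $x^0=x$ and go to line 1.
4. Let $X$ consist of all $\mathsf{Fix}(x,S)$, where $S\subsetneq[n]$ and $x$ is $x^0$ or the profile of a state.
5. Return a distribution $\pi$ on $X$ such that $\mathbb E_\pi[\hat V_i(x)-R_i(x_{-i})]\le\varepsilon$ for every $i$ and every admissible $R_i$.

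> **Theorem 3.3.** *If $\kappa<\kappa_C$, the distribution in line 5 exists. Algorithm 1 returns an $\varepsilon$-CCE after at most*
> $$C(n,\kappa)\,\log\big(2+V(x^0)/\varepsilon\big)$$
> *queries, where $C(n,\kappa)$ does not depend on $d$.*

The theorem does not assume that an NE exists, or that best responses are unique or bounded.

## 4 Hard Games

An **End-of-Line** instance is a loopless directed graph on $\{0,1\}^\ell$ with in- and out-degrees at most one. The vertex $\mathbf0$ has a successor and no predecessor. A *solution* is any other vertex of total degree one, and a *graph query* returns the neighbours of a vertex. The problem is PPAD-complete when the graph is given by circuits [17].

Fix a $C^\infty$ function $\chi$, computable with its derivatives in polynomial time, such that $\chi=1$ on $(-\infty,\frac14]$, $\chi=0$ on $[1,\infty)$, and $\chi'<0$ in between.

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [18]. They give unit vectors $u_a\in\{\pm k^{-1/2}\}^k$, for $a\in\{0,1\}^\ell$ and $k=O(\ell)$, at pairwise distance at least $4r$. Here $r\le\frac12$ is a small absolute constant. A vector within $r$ of $u_a$ has at most $r^2k$ wrong signs, so it can be decoded to $a$.

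**Lemma 4.1.** *There are absolute constants $C_0\ge1\ge c_0>0$ such that every instance defines a $C^\infty$ map $g:\mathbb R^{2k+3}\to\mathbb R^{2k+3}$ with these properties.*

*(a) $\|g\|,\|Dg\|,\|D^2g\|\le C_0$ everywhere, in operator norm.*

*(b) $g(y)$ and $Dg(y)$ can be evaluated with $O(1)$ graph queries.*

*(c) Any $y$ with $\|g(y)-y\|\le c_0$ yields a solution after $O(1)$ graph queries.*

*The computations in (b), to any given number of bits, and in (c) take polynomial time.*

For small $\delta>0$, set $D_0=2(C_0+1)$, $D_1=D_0e^{1/\delta}$, $W=D_1/\delta$ and $\delta'=\delta/D_1^2$. Define

$$b(y)=(1-\delta')y+\delta'g(y),\qquad\beta(x,y)=\chi\Big(\delta\log\frac{\|(x,y)\|}{D_0}\Big),$$

$$s(w)=1-\sum_{a\text{ a solution}}\chi\big(\|w/W-u_a\|^2/r^2\big),$$

with $\beta(0,0)=1$. Write $\bar x_i=\frac1m\sum_{j\ne i}x_j$.

**The game for CCE.** Player $i$ chooses $(x_i,w_i)\in\mathbb R^{2k+3}\times\mathbb R^k$ and minimizes

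$$f_i=\tfrac12\big\|x_i-s(w_i)\beta(x_i,\bar x_i)\,b(\bar x_i)\big\|^2+\tfrac12\big(\|w_i\|-2W\big)_+^2-\tfrac{\kappa_Cm}2\|\bar x_i\|^2.\tag{4}$$

A player who writes a solution into $w_i$ no longer has to imitate the others. This gives a dominant strategy that is hard to find. Its existence forces every approximate CCE to concentrate on approximate NE. The last term does not affect incentives; it lowers the smoothness constant to about $\kappa_C$.

> **Theorem 4.2.** *Fix $n\ge2$, $\kappa>\kappa_C$ and $\gamma>1$. Consider the games satisfying Assumption 2.1 in which all best responses lie in the unit ball, every player has a dominant strategy, and (2) holds. There are $\varepsilon_0,c>0$, depending only on $n,\kappa,\gamma$, such that:*
>
> *(a) For all large $d$, a randomized algorithm that returns an $\varepsilon_0\mu$-CCE of every such game with probability at least $\frac12$ makes at least $2^{cd}$ queries in the worst case.*
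>
> *(b) Computing an explicitly listed $\varepsilon_0\mu$-CCE of such a game is PPAD-hard when the objectives and their gradients are given by polynomial-time evaluation procedures.*

In these games $V(0)\le nL/2$, and only deviations of norm at most $1+\sqrt\kappa$ can do better than the deviation $0$. If the objectives were also convex in the player's own block, projected online gradient descent [19] would therefore find an $\varepsilon$-CCE with $O(\varepsilon^{-2})$ queries for every $\kappa$.

**The game for NE.** Player $i$ chooses $x_i\in\mathbb R^{2k+3}$ and minimizes

$$f_i=\tfrac12\|x_i\|^2-\beta(x_i,\bar x_i)\langle x_i,b(\bar x_i)\rangle-\tfrac m2\|\bar x_i\|^2.\tag{5}$$

> **Theorem 4.3.** *Fix $n\ge2$ and $\kappa>\kappa_N$. Both conclusions of Theorem 4.2 hold for $\varepsilon_0\mu$-NE of $L$-smooth games in which each $f_i$ is $\mu$-strongly convex in its own block and all best responses lie in the unit ball. Here $\varepsilon_0$ and $c$ depend only on $n,\kappa$.*

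Both query bounds persist if a query also returns $f_i^*$, $\nabla f_i^*$ and one best response chosen by the oracle. They thus cover the algorithms of [1], including the one that uses the exact $\nabla G_F$. In (4), the returned best response need not be the nearest one.

## 5 Conclusion

Under the $n$-sided PL condition, dimension-free linear rates extend up to $\kappa_N$ for NE and up to $\kappa_C$ for CCE, and no further. Correlation changes the answer only in the interval between them. Three questions remain open: what happens at the critical values, whether $C(n,\kappa)$ can be polynomial in $n$ and $1/(\kappa_C-\kappa)$, and how large $\varepsilon_0$ can be near the thresholds. Our $\varepsilon_0$ is exponentially small in the inverse distance to the threshold.

# Appendix

## A Technical Lemmas

The first lemma collects standard consequences of the PL inequality; compare [2].

**Lemma A.1.** *Fix $i$ and $y$, and abbreviate $f=f_i(\cdot,y)$ and $\rho_i=\rho_i(\cdot,y)$.*

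*(a) $\mu\rho_i\le\|\nabla f\|\le\sqrt{\mu L}\,\rho_i$, and $\rho_i$ is $\sqrt\kappa$-Lipschitz.*

*(b) $p'=\mathsf{GD}_\zeta(p,y)$ satisfies $\rho_i(p')\le\zeta\rho_i(p)$ and $\|p'-p\|\le(1+\zeta)\rho_i(p)$.*

*(c) $\operatorname{dist}(p,K_i(y))\le\rho_i(p)$.*

*(d) If $\rho_i(p)>0$ and $t\ge0$, some $p'$ has $\|p'-p\|\le t$ and $\rho_i(p')\ge\rho_i(p)+t$.*

*Proof.* (a) The inequalities are (1) and the smoothness bound $\|\nabla f\|^2\le2L(f-\min f)$. Where $\rho_i>0$ we have $\nabla\rho_i=\nabla f/(\mu\rho_i)$, so $1\le\|\nabla\rho_i\|\le\sqrt\kappa$.

(b) Let $a$ and $a'$ be the values of $\rho_i$ before and after one step. Then

$$\tfrac\mu2(a^2-a'^2)\ge\tfrac\zeta L\big(1-\tfrac\zeta2\big)\|\nabla f\|^2 .$$

With $\|\nabla f\|\ge\mu a$ this gives $a'^2\le(1-\zeta/\kappa)a^2$, and the first claim follows. Since $a^2-a'^2\le2a(a-a')$, it also bounds the step length by $(a-a')/(1-\zeta/2)\le(1+\zeta)(a-a')$. Sum over the steps.

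(c) Continue these steps forever, and let $\zeta\to0$.

(d) Follow the unit-speed gradient ascent curve for time $t$. Along it, $\rho_i$ grows at rate at least one. ∎

**Lemma A.2.** *Solving End-of-Line with probability at least $\frac14$ requires $\Omega(2^\ell)$ graph queries.*

*Proof.* Take a uniformly random Hamiltonian path starting at $\mathbf0$, and make the algorithm query its answer. Suppose $j$ queries have missed the last vertex. The known edges then split the vertices into at least $2^\ell-2j$ subpaths. Those not containing $\mathbf0$ occur in uniformly random order. So the next query hits the last vertex with probability at most $1/(2^\ell-2j-1)$. Sum over $j$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 2.3

Write $a=\rho_i(p,y')$.

(a) We may assume $a>0$. Take $p'$ from Lemma A.1(d), applied at $y'$. Since $\nabla_if_i(p,y)=0$,

$$\mu(a+t)\le\|\nabla_if_i(p',y')\|\le L\sqrt{t^2+\|\Delta\|^2}.$$

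The choice $t=\|\Delta\|/\sqrt{\kappa^2-1}$ gives the claim.

(b) By (a),

$$f_i^*(y')=f_i(p,y')-\tfrac\mu2a^2=f_i^*(y)+\langle\nabla_{-i}f_i(p,y),\Delta\rangle+O(\|\Delta\|^2),$$

which identifies the gradient. Some $p''\in K_i(y')$ is within $a$ of $p$. Hence the gradients of $f_i^*$ at $y$ and $y'$ differ by at most $L\sqrt{a^2+\|\Delta\|^2}\le\kappa L\|\Delta\|$.

(c) Let $\mathcal D$ be the expression in square brackets. Take $t=a/(\kappa-1)$ and $p'$ as in (a), with $p'=p$ if $a=0$. Smoothness at $(p,y)$ gives

$$\tfrac\mu2(a+t)^2\le f_i(p',y')-f_i^*(y')\le\tfrac L2\big(t^2+\|\Delta\|^2\big)-\mathcal D.$$

This rearranges to $\frac{La^2}{2(\kappa-1)}\le\frac L2\|\Delta\|^2-\mathcal D$. ∎

Comparing an arbitrary $p$ with a nearest point of $K_i(y)$, we also obtain

$$\rho_i(p,y')\le\sqrt\kappa\,\rho_i(p,y)+\sqrt{\kappa^2-1}\,\|y'-y\|.\tag{6}$$

### B.2 Proof of Theorem 3.1

Lemma A.1(b) gives $\|x^+-x\|\le(1+\zeta)\rho(x)$. Apply (6) with $p=x_i^+$, $y=x_{-i}$ and $y'=x_{-i}^+$, and take the Euclidean norm over $i$. Since $\sum_i\|h_{-i}\|^2=m\|h\|^2$ for every $h$, and $\sqrt\kappa\le2$,

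$$\rho(x^+)\le\sqrt\kappa\,\zeta\rho(x)+\lambda(1+\zeta)\rho(x)\le(\lambda+3\zeta)\rho(x)=\tfrac{1+\lambda}2\rho(x).$$

The step lengths therefore sum to at most $4\rho(x^0)/(1-\lambda)$, and the limit has $V=0$. ∎

When $\kappa<\kappa_C$, the same proof applies to each proper subgame, including those with one player. With $\Lambda=4/(1-\lambda_0)\ge4$, it shows that

$$\|\mathsf{Fix}(x,S)-x\|\le\Lambda\Big(\sum_{i\in S}\rho_i(x)^2\Big)^{1/2},\tag{7}$$

and that $\mathsf{Fix}$ uses $O_{n,\kappa}(\log(2+V(x)/\varepsilon))$ queries.

### B.3 Proof of Lemma 3.2

Let $y_t=y+t\Delta$ and $\varphi(t)=f_i^*(y_t)$. By Lemma 2.3(b), $\varphi'$ is Lipschitz and $|\varphi''|\le\kappa LB^2$ almost everywhere. For a partition $0=t_0<\dots<t_l=1$, put

$$p_0=p,\qquad p_{j+1}=\mathsf{GD}_{\zeta_1}(p_j,y_{t_{j+1}}),\qquad\zeta_1=\zeta_0/(2B+2).$$

Suppose $\rho_i(p_j,y_{t_j})\le\zeta_0$. Choose $\hat p_j\in K_i(y_{t_j})$ within $\zeta_0$ of $p_j$. Write $h_j=t_{j+1}-t_j$ and $r_j=\rho_i(\hat p_j,y_{t_{j+1}})$, so that $r_j\le2Bh_j$ by Lemma 2.3(a). Then $\rho_i(p_j,y_{t_{j+1}})\le r_j+2\zeta_0\le2B+2$, and Lemma A.1(b) yields

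$$\rho_i(p_{j+1},y_{t_{j+1}})\le\zeta_0,\qquad\|p_{j+1}-p_j\|\le r_j+3\zeta_0 .$$

By induction these bounds hold for every $j$. Cauchy–Schwarz, Lemma 2.3(c) and Taylor's formula give

$$\Big(\sum_jr_j\Big)^2\le\sum_j\frac{r_j^2}{h_j}\le(\kappa-1)\Big(\|\Delta\|^2-\frac1L\int_0^1\psi\varphi''\Big),$$

where $\psi(t)=2(t_{j+1}-t)/h_j$ on $[t_j,t_{j+1})$.

Now use $J$ partitions. For $o=1,\dots,J$, the interior points of the $o$-th are the points of $o/J^2+\mathbb Z/J$ in $(0,1)$. The average of their functions $\psi$ is within $1/J$ of $1$ almost everywhere on $[1/J,1-1/J]$, and within $1$ of $1$ elsewhere. Hence one of the partitions has

$$\int_0^1\psi\varphi''\ge\varphi'(1)-\varphi'(0)-3\kappa LB^2/J.$$

Its endpoint is within $\sum_jr_j+3(J+1)\zeta_0$ of $p$, and $\sum_jr_j\le2B$.

$\mathsf{Track}$ runs all $J$ partitions and returns the endpoint nearest to $p$. Choosing first $J$ large and then $\zeta_0$ small proves the lemma. ∎

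### B.4 Proof of Theorem 3.3

Let $q=\sqrt{2m(\kappa-1)}<1$. Set

$$\omega=\frac1{30\sqrt n\,\Lambda},\qquad t_l=\frac{\omega^l}{8\sqrt n},\qquad\delta=t_n,\qquad\eta=\frac{(1-q)\delta}6,\qquad\zeta=\frac\eta n .$$

Let $A=3\Lambda\sqrt n$ and $B=3A$, and choose $N$ with $q^NA\le\delta/2$. The constant $M$ is fixed in Step 1.

Suppose that line 4 is reached. In Steps 1 and 2 we fix admissible $R_1,\dots,R_n$ and write $\Gamma(y)=(\Gamma_i(y^i))_i$. This map is $\frac58$-Lipschitz. Nonnegativity and smoothness of $R_i$ give

$$\|\nabla R_i\|^2\le5LR_i .\tag{8}$$

**Step 1: some script reaches an approximate fixed point.** *If $\|\Gamma_i(x^0_{-i})\|\le2\Lambda$ for all $i$, then some state satisfies*

$$\langle\Gamma_i(y^i),e_i\rangle\ge\|e_i\|^2-\delta\|e_i\|\quad\text{for all }i.\tag{9}$$

We exhibit a suitable script, which may depend on the $R_i$. At each moment, let $P$ be the orthogonal projection onto the script's current space $E$. This space contains all errors and displacements so far, and it only grows. To each state attach

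$$\sigma=e-P\Gamma(y),\qquad\Psi(\Delta)=\tfrac12\|\Delta-e\|^2+\tfrac1{4L}\sum_iR_i(y^i+\Delta_i).$$

The function $\Psi$ is $\frac38$-strongly convex and $2$-smooth. Call a move from this state *accurate* if $\|P\nabla\Psi(\Delta)\|\le\eta$. An accurate move may become inaccurate when $E$ grows.

Consider a move from $(x,y)$ to $(x',y')$, and put $\Theta=\Delta+P(\Gamma(y')-\Gamma(y))$. Directly from the definitions,

$$\Theta=\sigma+P\nabla\Psi(\Delta),\qquad\sigma'=\big((x'-x)_{-i}\big)_i-P\nabla\Psi(\Delta).$$

Since $P\Delta=\Delta$, summing (3) over $i$ and completing the square gives

$$\|x'-x\|^2\le2(\kappa-1)\|\Theta\|^2+n\zeta^2 .$$

An accurate move therefore satisfies

$$\|\sigma'\|\le\sqrt m\,\|x'-x\|+\eta\le q\|\sigma\|+3\eta.$$

The initial state has $\|\sigma\|\le2\sqrt n+2\Lambda\sqrt n\le A$, whatever $P$ is. So at the end of a path of $t$ currently accurate moves from the initial state,

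$$\|\sigma\|\le\min\{A,\ q^tA+\delta/2\}.\tag{10}$$

Maintain a path of moves from the initial state, initially empty, and repeat the following.

- If the path has an inaccurate move, delete the first such move and all later ones from the path. They remain part of the script.
- If the path now has $N$ moves, stop.
- Otherwise, extend it from its last state, using a net point within $\eta/4$ of the minimizer of that state's $\Psi$ on $E$.

The net point exists, since by (10) the minimizer has norm at most $\frac83\|P\nabla\Psi(0)\|=\frac83\|\sigma\|\le B$.

We now bound the number of moves. A newly chosen displacement satisfies $\Psi(\Delta)\le\min_E\Psi+\eta^2/16$. The same state is extended again only if this move becomes inaccurate for a larger space $E'$. In that case, one gradient step within $E'$ shows that

$$\min_{E'}\Psi\le\Psi(\Delta)-\eta^2/4\le\min_E\Psi-3\eta^2/16 .$$

By strong convexity, the total possible decrease is at most $\Psi(0)-\min\Psi\le\frac43\|e-\Gamma(y)\|^2$. Each move changes $y$ by at most $B$ and, by (3), changes $x$ by at most $2B$. So for states within $N$ moves of the initial state, this total is bounded in terms of $n$ and $\kappa$.

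Hence every state is extended at most $M_0(n,\kappa)$ times. The moves form a tree of depth at most $N$, and the process stops within $M:=(M_0+1)^N$ moves. It is therefore one of the scripts run by the algorithm.

When it stops, (10) gives $\|e-P\Gamma(y)\|\le\delta$ at the end of the path. The projection $P$ acts blockwise and fixes $e$. Taking the inner product of block $i$ with $e_i$ gives (9).

**Step 2: one profile handles all the $R_i$.** *Some $\tilde x\in X$ satisfies*

$$\hat V_i(\tilde x)\le R_i(\tilde x_{-i})+\varepsilon\quad\text{for all }i.\tag{11}$$

For $\tilde x=\mathsf{Fix}(x,S)$ this is automatic when $i\in S$. Only the frozen players need to be checked.

Suppose first that $\|\Gamma_j(x^0_{-j})\|>2\Lambda$ for some $j$. Take $\tilde x=\mathsf{Fix}(x^0,[n]\setminus\{j\})$, which is within $\Lambda$ of $x^0$ by (7). Then $\|\nabla_jf_j(\tilde x)\|\le\mu+L\Lambda\le2L\Lambda$, so $\hat V_j(\tilde x)\le3L\Lambda^2$. Also $\|\Gamma_j(\tilde x_{-j})\|\ge\Lambda$, so (8) gives $R_j(\tilde x_{-j})\ge\frac{16}5L\Lambda^2$. This proves (11) in this case.

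Otherwise, take the state from Step 1. By (6), and by smoothness of $R_i\ge0$ together with (9),

$$\rho_i(x)\le\tfrac98\|e_i\|+\delta,\qquad R_i(x_{-i})\ge\tfrac{11}4L\|e_i\|^2-4L\delta\|e_i\|.\tag{12}$$

If every $\|e_i\|$ were at most $t_0$, we would have $\|v(x)\|\le3\mu\sqrt{\kappa n}\,t_0<\mu/2$, and line 3 would have restarted. So some $\|e_i\|$ exceeds $t_0$. Consequently one of the $n$ intervals $(t_{l+1},t_l]$, $0\le l<n$, contains none of the $\|e_i\|$.

For this $l$, let $S=\{i:\|e_i\|\le t_{l+1}\}$, a proper subset, and let $\tilde x=\mathsf{Fix}(x,S)$. By (7) and (12),

$$\|\tilde x-x\|\le3\sqrt n\,\Lambda t_{l+1}=t_l/10 .$$

For $j\notin S$ we have $\|e_j\|>t_l\ge100\delta$. Since $\hat V_j\le\frac L2\rho_j^2$, (12) gives

$$\sqrt{\hat V_j(x)}\le0.9\sqrt L\,\|e_j\|,\qquad\sqrt{R_j(x_{-j})}\ge1.6\sqrt L\,\|e_j\|.$$

Both square roots are $1.2\sqrt L$-Lipschitz, by smoothness of $f_j$ and by (8). Passing from $x$ to $\tilde x$ changes each by at most $0.12\sqrt L\|e_j\|$. Thus (11) holds.

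**Step 3: duality.** For every $z$, the function $R_i^z=f_i(z,\cdot)-f_i^*$ is admissible. It is nonnegative, and it is $(1+\kappa)L$-smooth by Lemma 2.3(b). To obtain (3), substitute $f_i^*=f_i(z,\cdot)-R_i^z$ in Lemma 3.2 and use the $L$-smoothness of $f_i(z,\cdot)$.

Let $\mathcal C_i\subset\mathbb R^X$ be the set of vectors $\big(\hat V_i(x)-R_i(x_{-i})\big)_{x\in X}$ with $R_i$ admissible. It is convex and nonempty. Every point of $\mathcal C=\operatorname{conv}\bigcup_i\mathcal C_i$ is a convex combination of one vector from each $\mathcal C_i$. By Step 2, it has a coordinate that is at most $\varepsilon$.

So $\mathcal C$ is disjoint from the open orthant $(\varepsilon,\infty)^X$. A separating hyperplane has a nonnegative normal, which we normalize to a probability vector $\pi$. Then $\langle\pi,c\rangle\le\varepsilon$ for all $c\in\mathcal C$, as line 5 requires. Any such $\pi$ is an $\varepsilon$-CCE, because

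$$\mathbb E_\pi\big[f_i(x)-f_i(z,x_{-i})\big]=\mathbb E_\pi[V_i-R_i^z]\le\mathbb E_\pi[\hat V_i-R_i^z]\le\varepsilon .$$

**Step 4: counting queries.** Lines 2 and 3 use $O_{n,\kappa}(1)$ queries. Each restart halves $\|v\|$ in the original units, and initially $\|v\|^2\le2LV(x^0)$.

Line 4 is executed at most once. It makes $O_{n,\kappa}(1)$ calls to $\mathsf{Fix}$, from points within distance $O_{n,\kappa}(1)$ of the current $x^0$ in the rescaled game. In terms of the original input, each call costs $O_{n,\kappa}(\log(2+V(x^0)/\varepsilon))$ queries. Line 5 needs only the values $\hat V_i$ on $X$. ∎

### B.5 Proof of Lemma 4.1

All constants in this proof are absolute.

**A field whose zeros are the ends of paths.** Write $\xi=(p,z,\tau)\in\mathbb R^2\times\mathbb R^{2k}\times\mathbb R$, with $p=\varrho(\cos2\pi t,\sin2\pi t)$ and $t\in[0,1)$. Let $e_\varrho,e_t,e_\tau$ be the radial, angular and last unit vectors. Let $\chi_{\alpha,\alpha'}(t)=1-\chi\big(\frac{t-\alpha}{\alpha'-\alpha}\big)$, which rises from $0$ to $1$ within $[\alpha,\alpha']$.

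For each edge $(a,a')$ define

$$c(t)=\big(u_a+\chi_{0.6,0.9}(t)(u_{a'}-u_a),\ \ u_a+\chi_{0.1,0.4}(t)(u_{a'}-u_a)\big),$$

$$\nu=(\varrho-1)e_\varrho+\tau e_t+(0,z-c(t),0),\qquad\alpha=A(t)\,\chi(\|\nu\|^2/r^2).$$

Here $A(t)=1$, with two exceptions. If $a$ has no predecessor, then $A=\chi_{0,0.1}$ on $[0,0.1]$. If $a'$ has no successor, then $A=1-\chi_{0.9,1}$ on $[0.9,1)$. Set

$$U(\xi)=e_\tau+\sum_{\text{edges}}\alpha\,(\nu-2e_\tau).$$

For $t\le0.6$ the first half of $c(t)$ is $u_a$, and for $t\ge0.4$ the second half is $u_{a'}$. Distinct edges have distinct tails and distinct heads. Hence at most one term is nonzero at any $\xi$. It is found by decoding half of $z$ and making $O(1)$ graph queries.

Each term is supported where $\varrho\ge\frac12$. At $t=1\equiv0$, consecutive edges join smoothly, and the terms at the ends of paths vanish to infinite order. Each term is built from a bounded number of fixed scalar functions, bounded vectors and the squared norm $\|\nu\|^2=(\varrho-1)^2+\tau^2+\|z-c(t)\|^2$. So $U$ and its first two derivatives are bounded independently of $k$. Moreover $U=e_\tau$ for $\|\xi\|\ge3$.

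Suppose $\|U(\xi)\|\le r/8$. Then one term is active, and

$$\|U\|^2=(1-2\alpha)^2+\alpha^2\|\nu\|^2 .$$

It follows that $\alpha\ge\frac14$ and $\|\nu\|\le4\|U\|\le r/2$. Hence $\alpha=A(t)$ and $|2A(t)-1|\le\|U\|$, so one of the two exceptions applies. Either an endpoint of the edge is a solution, or $a=\mathbf0$ and $t\le0.1$. In the latter case, since $\chi'<0$ on $(\frac14,1)$,

$$\|\xi-\xi_0\|\le C\|U(\xi)\|,\tag{13}$$

where $\xi_0$ is the point of that edge with $t\le0.1$, $\nu=0$ and $A=\frac12$.

**Sending the known zero to infinity.** At $\xi_0$,

$$dU=-2A'(t)\,dt\;e_\tau+\tfrac12\big(d\varrho\;e_\varrho+d\tau\;e_t+dz\big).$$

So $J=DU(\xi_0)$ and its inverse have bounded norm. Neither $\xi_0$ nor $J$ depends on the graph. Let $\tilde U(h)=J^{-1}U(\xi_0+h)$. There is $r_0\in(0,1]$ such that $\|\tilde U(h)-h\|\le\|h\|/2$ whenever $\|h\|\le r_0$. Define

$$\iota(y)=\frac{r_0\,y}{2\|y\|^2},\qquad H(y)=\chi(\|y\|^2)\,\tilde U(\iota(y))+\big(1-\chi(\|y\|^2)\big)y,\qquad g(y)=y-H(y).$$

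On a punctured ball of absolute radius around $0$, $H$ equals the constant $J^{-1}e_\tau$; give it this value at $0$ too. For $\|y\|\ge1$ we have $g=0$. Claims (a) and (b) follow.

If $\|y\|\ge\frac12$, then $\|\iota(y)\|\le r_0$, and so $\langle H(y),y/\|y\|\rangle\ge r_0/4$. Thus, for $c_0$ small, $\|H(y)\|\le c_0$ forces $0<\|y\|<\frac12$. The point $\xi=\xi_0+\iota(y)$ then has $\|U(\xi)\|\le\|J\|c_0$ and $\|\xi-\xi_0\|>r_0$. For small $c_0$ this excludes (13). So the active edge at $\xi$ has a solution as an endpoint, which proves (c). ∎

### B.6 Proof of Theorems 4.2 and 4.3

Here $O(\cdot)$ hides constants that depend only on $n$.

**Smoothness.** Put $\xi=(x_i,\bar x_i)$. Let $t=s(w_i)\beta(\xi)$ in (4) and $t=\beta(\xi)$ in (5). In both cases $t\in[0,1]$, $t=0$ for $\|\xi\|\ge D_1$, and

$$\|\xi\|\,\|\nabla t\|+\|\xi\|^2\|\nabla^2t\|=O(\delta).\tag{14}$$

For derivatives in $w_i$, this uses $D_1/W=\delta$.

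Leave out the middle term of (4) for now. Replacing $b$ by the identity changes the Hessian by $O(\delta'D_1^2)=O(\delta)$. After this replacement, $f_i$ is a quadratic form in $\xi$ whose coefficients are polynomials in $t$. By (14), treating $t$ as a constant changes the Hessian by a further $O(\delta)$.

In the orthonormal coordinates $(x_i,\sqrt m\,\bar x_i)$, with $a=t/\sqrt m$, the resulting Hessians for (4) and (5) are $H_C\otimes I$ and $H_N\otimes I$, where

$$H_C=\begin{pmatrix}1&-a\\-a&a^2-\kappa_C\end{pmatrix},\qquad H_N=\begin{pmatrix}1&-a\\-a&-1\end{pmatrix}.$$

We have $\|H_N\|=\sqrt{1+a^2}\le\kappa_N$. Since $H_C+\operatorname{diag}(0,\kappa_C)\succeq0$, we have $H_C\succeq-\kappa_CI$. Finally, $\kappa_CI-H_C$ has positive diagonal and determinant $\kappa_C(1/m-a^2)\ge0$. Hence $\|H_C\|\le\kappa_C$.

The omitted term is $1$-smooth in the separate variable $w_i$. So the games (4) and (5) are $(\kappa_C+O(\delta))$-smooth and $(\kappa_N+O(\delta))$-smooth, respectively.

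**Best responses in (4).** Let $h_i=x_i-t_ib(\bar x_i)$, where $t_i$ is the factor $t$ of player $i$. By (14), in operator norm,

$$dh_i=dx_i-t_i\,d\bar x_i+O(\delta).\tag{15}$$

So $x_i\mapsto t_ib(\bar x_i)$ is a contraction, and $h_i=0$ has a solution for every $w_i$. Let $n_i$ be the gradient of $\frac12(\|w_i\|-2W)_+^2$. Then

$$V_i=\tfrac12\|h_i\|^2+\tfrac12\|n_i\|^2,\qquad\nabla_if_i=(h_i,n_i)+O(\delta\|h_i\|).$$

Thus (1) holds with constant $1-O(\delta)$. Best responses satisfy $\|x_i\|\le D_1$ and $\|w_i\|\le2W$.

Every End-of-Line instance has a solution $a$. The strategy $(0,Wu_a)$ has $V_i=0$ against all opponents, so it is dominant. Using it as the deviation shows that

$$\mathbb E_\pi V\le n\varepsilon\quad\text{for every }\varepsilon\text{-CCE }\pi.\tag{16}$$

**Condition (2) in (4).** By (15), block $j$ of $\nabla V$ is

$$\Big(h_j-\frac1m\sum_{i\ne j}t_ih_i,\ \ n_j\Big)+O(\delta\|h\|).$$

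Also $\frac1m\sum_{i\ne j}t_i\langle h_i,h_j\rangle\le\|h\|^2$, where the sum is over ordered pairs. Therefore $\langle\nabla V,v\rangle\ge-O(\delta)\|v\|^2$. This gives (2) for the prescribed $\gamma>1$ once $\delta$ is small.

**Best responses in (5).** The Hessian estimate shows that $f_i$ is $(1-O(\delta))$-strongly convex in $x_i$. Let $p$ be the best response, and write $b=b(\bar x_i)$.

If $p\ne0$, comparison with the strategy $0$ gives $\beta\langle p,b\rangle>0$. In particular $\|p\|\le D_1$. Since $\nabla_x\beta=-\vartheta p$ for some $\vartheta\ge0$, stationarity reads

$$(1+\vartheta\langle p,b\rangle)\,p=\beta b .$$

In all cases, then, $p=\theta b$ with $\theta\in[0,1]$. If $\|\bar x_i\|\le C_0+1$, then $\|(b,\bar x_i)\|<D_0$. In that case $b$ is stationary, and we may take $\theta=1$.

**Decoding.** Let $\eta=\delta'c_0/3$, and take a profile of either game with $V\le\eta^2/4$. If $s(w_i)\ne1$ for some $i$ in (4), then $w_i/W$ decodes to a solution. Otherwise, in both games, there are $\theta_i\in[0,1]$ with

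$$\|x_i-\theta_ib(\bar x_i)\|\le\eta,$$

and $\theta_i=1$ whenever $\|x_i\|,\|\bar x_i\|\le C_0+1$.

The number $Z=\max_i\|x_i\|$ satisfies $Z\le(1-\delta')Z+\delta'C_0+\eta$. Hence $Z\le C_0+1$, and all $\theta_i$ equal $1$. Since $\bar x_i-\bar x_j=-(x_i-x_j)/m$, comparing players $i$ and $j$ gives

$$\Big(1+\frac{1-\delta'-\delta'C_0}m\Big)\|x_i-x_j\|\le2\eta .$$

So $\|x_1-\bar x_1\|\le2\eta$, and

$$\delta'\|g(\bar x_1)-\bar x_1\|=\|b(\bar x_1)-\bar x_1\|\le3\eta=\delta'c_0 .$$

Lemma 4.1(c) now yields a solution.

**The reductions.** Fix $\delta$ so small that the ratio of the smoothness constant to the PL constant, or to the strong convexity constant in (5), is at most $\kappa$. For (4), also require (2). Put $\varepsilon=\eta^2/(8n)$.

An $\varepsilon$-NE of (5) has $V\le\eta^2/8$. By (16) and Markov's inequality, a sample from an $\varepsilon$-CCE of (4) has $V\le\eta^2/4$ with probability at least $\frac12$.

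The answer to a game query is determined by $g$ and $Dg$ at the points $\bar x_i$, and by $s$ and $\nabla s$ at the points $w_i$. The same data determine $f_i^*$, $\nabla f_i^*$ and a best response, taking $w_i=0$ in (4). So a game query costs $O(n)$ graph queries. Lemma A.2 then gives a lower bound of $\Omega(2^\ell/n)$ game queries, in dimension $O(n\ell)$. Other dimensions are reached by giving one player extra coordinates $u$ with cost $\frac12\|u\|^2$.

For a graph given by circuits, the objectives and their gradients can be evaluated in polynomial time. Decoding every atom of a listed equilibrium, and checking the resulting vertices, solves End-of-Line. This proves PPAD-hardness.

Finally, replace each $f_i$ by the same constant multiple of $f_i\big((D_1+2W)\,\cdot\big)$, with the multiple chosen to make the PL or strong convexity constant equal to $\mu$. This puts all best responses in the unit ball and preserves the condition number, the dominant strategies and (2). It turns $\varepsilon$ into $\varepsilon_0\mu$, with $\varepsilon_0$ independent of $\ell$. ∎
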